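# LOCALLY GENERIC NON-EXISTENCE OF THE CORRELATION DIMENSION FOR FINITELY SMOOTH HYPERBOLIC ATTRACTORS, WITH APPLICATIONS TO DIMENSION ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper we show that non-existence of the correlation dimension is a locally generic property of hyperbolic attractors of finite smoothness. For every integer $r\ge2$ and every closed three-dimensional manifold we construct a non-empty $C^r$-open set of diffeomorphisms with a mixing, uniformly hyperbolic attractor. For a residual subset of them, the lower and upper correlation dimensions of the Sinai–Ruelle–Bowen measure differ by at least a fixed positive amount. This cannot happen on surfaces. We first prove that small random perturbations scatter the measure at any prescribed small scale. Then we show that other small perturbations place a whole Cantor set on one strong stable curve, which concentrates the measure. As an application, for these systems the Grassberger–Procaccia ratio, computed from an embedded orbit along slowly shrinking radii, almost surely has an interval of limit points.

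## 1. INTRODUCTION

In this section we recall what is known about the existence of the correlation dimension, and we state our main result.

### 1.1. The correlation dimension.

**Definition 1.1.** The correlation integral of a probability measure $\mu$ on a metric space is
$$C_\mu(\varepsilon)=(\mu\times\mu)\{(z,z'):\operatorname{dist}(z,z')\le\varepsilon\}.$$
The lower and upper correlation dimensions are
$$\underline D(\mu)=\liminf_{\varepsilon\to0}\frac{\log C_\mu(\varepsilon)}{\log\varepsilon},\qquad \overline D(\mu)=\limsup_{\varepsilon\to0}\frac{\log C_\mu(\varepsilon)}{\log\varepsilon}.$$
The correlation dimension exists if these two numbers agree.

Grassberger and Procaccia [10] and Takens [19] proposed estimators of this dimension, which have become standard in the analysis of chaotic time series. Borovkova, Burton and Dehling [6] developed the limit theory of the sample correlation integral for functionals of absolutely regular processes, a class which includes the orbits of hyperbolic attractors. Their theorems concern a fixed range of radii. To pass from there to a dimension, one has to assume that the dimension exists.

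Since the reconstruction of an attractor from observations is itself justified only for generic systems (Takens [18]), it is natural to ask whether a generic hyperbolic attractor has a correlation dimension. The following results bear on this question.

**Example 1.1** (Conformal systems). The correlation dimension exists for Gibbs measures on basic hyperbolic sets of surface diffeomorphisms (see Pesin [16], Section 24). It also exists for self-conformal measures, even with overlaps (Peres and Solomyak [15]).

**Example 1.2** (Affine systems). For self-affine measures with linear parts of norm less than $1/2$, it exists for almost all translations (Falconer [8]). It exists on diagonal sponges under a separation condition (Kolossváry [14]).

**Example 1.3** (Other dimensions). The pointwise dimension of an ergodic hyperbolic measure of a $C^2$ diffeomorphism always exists (Barreira, Pesin and Schmeling [1]). The box dimension fails to exist for specially constructed invariant sets of non-conformal expanding maps (Jurga [13]), and for certain self-affine sets [21].

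### 1.2. Main result.

**Theorem 1.** *Let $M$ be a closed three-dimensional Riemannian manifold, let $r\ge2$ be an integer, and put $K=4r+5$. Let*
$$1+\frac2K<D_0<D_1<1+\frac{2}{K-1/2}.$$
*Then there are a solid torus $V\subset M$ and a non-empty open set $\mathcal U\subset\operatorname{Diff}^r(M)$ with the following properties. Every $f\in\mathcal U$ maps $V$ into its interior, and $\bigcap_{n\ge0} f^n(V)$ is a mixing, uniformly hyperbolic attractor. If $\mu_f$ denotes its Sinai–Ruelle–Bowen (SRB) measure, then*

*(i) $\underline D(\mu_f)\le D_0<D_1\le\overline D(\mu_f)$ for all $f$ in a residual subset of $\mathcal U$;*

*(ii) $\overline D(\mu_f)\le D_0$ for all $f$ in a dense subset of $\mathcal U$.*

*In particular, $f\mapsto\overline D(\mu_f)$ is discontinuous at every point of $\mathcal U$.*

By Example 1.1, the dimension three is the smallest possible. The theorem concerns a full open set of diffeomorphisms, in which no linearity, symmetry or skew product structure is imposed. The set $\mathcal U$ depends on $r$, and the gap that we obtain is small. We make no claim about the $C^\infty$ topology, or about measure-theoretic notions of typicality.

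The two exponents arise as follows. Our attractors are solenoids with $N$ branches. They have a fixed point whose stable eigenvalues are about $N^{-K}$ and $N^{1-K}$, and an orbit spends $n$ given steps near it with probability about $N^{-n}$. After a random perturbation, mass is concentrated no faster than area is contracted, and the geometric mean of the two eigenvalues gives the exponent $2/(K-1/2)$. But if a heavy Cantor set arrives exactly along a strong stable curve, the smaller eigenvalue takes over and gives $2/K$. We show that both situations are dense.

Several of our tools have antecedents. Averaging over perturbations is used for affine systems by Falconer [8] and by Jordan, Pollicott and Simon [12]. Here the maps are nonlinear, and an orbit meets the same perturbation whenever it returns, which calls for an additional counting argument. Lemma 4.3 is an elementary instance of the center manifolds of Bonatti and Crovisier [4]. The creation of tangencies of high order goes back to Gonchenko, Turaev and Shilnikov (see [9]). Our way of creating them draws on the blenders of Bonatti and Díaz [5], on their use in spaces of jets by Berger [2], and on the feedback control of Bochi, Bonatti and Díaz [3].

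## 2. BASIC DEFINITIONS AND INEQUALITIES

In this section we construct $\mathcal U$ and reduce the problem to pairs of points on a common stable leaf. We first choose a large integer $N$, depending on $r,D_0,D_1$, then a small $\eta>0$, and then $\mathcal U$. Only finitely many conditions will be imposed on $N$ and $\eta$, and none of them depends on the particular $f\in\mathcal U$.

### 2.1. The model solenoid.

Put $\lambda=N^{-2}$, $\mathbf T=\mathbf R/\mathbf Z$, $Q=[-1,1]^2$ and $V=\mathbf T\times Q$. Points are written $z=(x,y)$ with $y=(u,v)$, and $|z-z'|=\max(|x-x'|,|y-y'|)$. Define $F(x,y)=(Nx,F_x(y))$ by
$$F_x(u,v)=\tfrac14(\cos2\pi x,\sin2\pi x)+R_x\big(\alpha(x)u,\ \beta(x)(v-P_x(u))\big),\tag{2.1}$$
where $R_x$ is a rotation and $P_x$ is a polynomial.

To a digit $i\in\{0,\dots,N-1\}$ corresponds the interval $I_i=[i/N,(i+1)/N]$. We call $i$ *thin* if $I_i\subset[1/8,3/8]$. There are at least $N/5$ thin digits. We select $4r+2$ further digits, at mutual distance at least $4$, with intervals in $(1/2,3/4)$. On the intervals of all these *marked* digits we prescribe the following values.

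| digit | $\alpha$ | $\beta$ | $P(u)$ | level |
|---|---|---|---|---|
| thin digits, and one *gate* digit | $\lambda$ | $\lambda^{2r+1}$ | $0$ | $r+1$ |
| $(j,\kappa,s)$, where $1\le j\le r$, $\kappa\in\{\frac12,\frac32\}$, $s=\pm1$ | $\lambda$ | $\kappa\lambda^j$ | $su^j/j!$ | $j$ |
| one digit $b$ | $N^{-K}$ | $N^{1-K}$ | $0$ | $1$ |

Elsewhere we interpolate $\log\alpha$, $\log\beta$ and $P$ between these values and the values $\alpha=\beta=\lambda$, $P=0$. For this we use a smooth partition of unity with derivatives $O(N)$, in such a way that
$$\alpha\beta\ge N^{1-2K}\text{ everywhere},\qquad \alpha\beta\ge N^{1-K}\text{ outside }I_{b-1}\cup I_b\cup I_{b+1}.\tag{2.2}$$
The set $F_x(Q)$ lies within $5\lambda$ of the first term of (2.1). For distinct $x$ with the same value of $Nx$, these centers are at least $1/N$ apart. Hence $F$ embeds $V$ in $\mathbf T\times(-1/3,1/3)^2$.

The rotation serves only to extend $F$ to $M$. Place $V$ in the standard way in $\mathbf R^3$. The image of its core is an $(N,1)$ torus knot, which is unknotted, and the constant frame of $Q$ has self-linking number $\pm(N-1)$ along it. Let $R_x$ be the identity outside $(3/4,7/8)$, and let it make $N-1$ turns there, at speed $O(N)$, so as to cancel this number. Then $F$ is isotopic to the inclusion $V\subset\mathbf R^3$. By the isotopy extension theorem it extends to a compactly supported diffeomorphism of $\mathbf R^3$, and thus to a diffeomorphism of $M$.

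For large $N$ we have $|\partial_xF_x|\le2$ and $\|DF_x\|\le4\lambda$.

### 2.2. Coding.

Let $\Omega=\{0,\dots,N-1\}^{\mathbf Z}$, with shift $\sigma$, and put $t(\omega)=\sum_{n\ge0}\omega_nN^{-n-1}\in\mathbf T$. We use structural stability, the stable manifold theorem and the theory of SRB measures (Hirsch, Pugh and Shub [11], Bowen [7]). They give a $C^r$-open neighborhood $\mathcal U$ of $F$ such that every $f\in\mathcal U$ maps $V$ into $\mathbf T\times(-1/2,1/2)^2$, has a mixing hyperbolic attractor there, and satisfies the following.

**(H1)** For each $\omega$ there is a unique point $H_f(\omega)$ whose $n$th iterate lies in $V$ and has $x$-coordinate within $\eta$ of $t(\sigma^n\omega)$, for all $n\in\mathbf Z$. It depends continuously on $(f,\omega)$.

**(H2)** The points of $V$ with this property for $n\ge0$ form the *stable leaf* $W_\omega=\{(h_\omega(y),y):y\in Q\}$, and $\|h_\omega-t(\omega)\|_{C^r}\le\eta$. In the coordinate $y$, the map $f:W_\omega\to W_{\sigma\omega}$ is an embedding $G_\omega:Q\to Q$ with $\|G_\omega-F_{t(\omega)}\|_{C^r}\le\eta$. If $f$ is $C^\infty$, then $h_\omega$ and $G_\omega$ are bounded in $C^{r+1}$, uniformly in $\omega$.

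**(H3)** The measure $\mu_f$ is the image under $H_f$ of a Gibbs measure. This gives each cylinder of length $m$ a mass between $C^{-1}(2N)^{-m}$ and $C(N/2)^{-m}$.

For two points of $V$, let $X$ and $Y$ be the distances of their $x$- and $y$-coordinates, and let $X^+,Y^+$ be those of their images. If $X\le1/(3N)$, then
$$|X^+-NX|\le\eta(X+Y),\qquad Y^+\le3X+Y/N.\tag{2.3}$$
The second inequality holds for all $X$.

**Lemma 2.1.** *Let $f\in\mathcal U$ and $m\ge1$.*

*(i) Suppose that two orbit segments in $V$, indexed by $k\le n\le l$, satisfy $X_n\le1/(3N)$ for $n<l$. Then*
$$\max(X_n,Y_n)\le\max\big((N/2)^{n-l}X_l,\ (N/2)^{k-n}Y_k\big).$$

*(ii) If $\omega_n=\omega'_n$ for $-m\le n<m$, then $|H_f(\omega)-H_f(\omega')|$ and $\sup|G_\omega-G_{\omega'}|$ are at most $3(N/2)^{-m}$.*

*(iii) If $|H_f(\omega)-H_f(\omega')|\le(2N)^{-m-2}$, then $|t(\omega)-t(\omega')|\le N^{-m}$.*

*Proof.* By (2.3), $Y\le X$ implies $Y^+\le X^+$ and $X^+\ge(N/2)X$. If $Y^+>X^+$, then $Y>X$, and (2.3) gives $Y^+\le(2/N)Y$. This proves (i).

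For (ii), apply (i) with $l=m-1$, where $X_l\le2/N$. Do this first for the two full orbits with $k=-m$, and then for the orbits of $(h_\omega(y),y)$ and $(h_{\omega'}(y),y)$ with $k=0$.

In (iii), the two orbits stay within $(2N)^{-2}$ for $0\le n\le m$. Hence $N^nt(\omega)$ and $N^nt(\omega')$ stay within $1/(3N)$ for these $n$, which gives the claim. □

Thus an orbit started from $\mu_f$ is a Lipschitz functional, in the sense of [6], of a process which is absolutely regular with exponential rate.

### 2.3. Reduction to stable leaves.

**Definition 2.2.** Let $\omega$ have i.i.d. uniform digits. Let $\omega'$ have the same digits at times $n\ge0$, and new independent uniform digits at times $n<0$. The *stable correlation integral* is
$$S_f(\varepsilon)=P\big(|H_f(\omega)-H_f(\omega')|\le\varepsilon\big).$$
We write $\underline s(f)$ and $\overline s(f)$ for the lower and upper limits of $\log S_f(\varepsilon)/\log\varepsilon$.

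**Lemma 2.3.** *For $f\in\mathcal U$, both $|\underline D(\mu_f)-1-\underline s(f)|$ and $|\overline D(\mu_f)-1-\overline s(f)|$ are at most $7/\log(N/2)$.*

*Proof.* We may use our metric on $V$, since it is equivalent to the Riemannian one. It suffices to consider the radii $\varepsilon=3(N/2)^{-m}$. The cylinders on the times $-m,\dots,m-1$ have images of diameter at most $\varepsilon$, and we choose a representative point in each image.

Call $\omega_0\dots\omega_{m-1}$ the future of the cylinder. Let $Z(\rho)$ be the number of ordered pairs of cylinders with the same future whose representatives are within $\rho$. Then
$$S_f(\varepsilon)\le N^{-3m}Z(3\varepsilon),\qquad N^{-3m}Z(9\varepsilon)\le S_f(11\varepsilon).$$
By (H3),
$$C_{\mu_f}(5\varepsilon)\ge C^{-1}(2N)^{-4m}Z(3\varepsilon)\ge C^{-1}(16N)^{-m}S_f(\varepsilon).$$

For the opposite bound, partition $V$ into a grid of boxes $q$ with sides between $3\varepsilon$ and $6\varepsilon$. Let $n_q$ be the number of representatives in $q$. The number of pairs of representatives within $3\varepsilon$ is at most $27\sum_q n_q^2$. A box is covered by $C64^m$ sets of diameter $(2N)^{-m-2}$, so by Lemma 2.1(iii) at most $C64^m$ futures occur in it. The Cauchy–Schwarz inequality gives $\sum n_q^2\le C64^mZ(9\varepsilon)$, and hence
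$$C_{\mu_f}(\varepsilon)\le C(N/2)^{-4m}64^mZ(9\varepsilon)\le C(N/1024)^{-m}S_f(11\varepsilon).$$
The constants do not depend on $m$, and the lemma follows on taking logarithms. □

## 3. SCATTERING BY RANDOM PERTURBATIONS

In this section we show that a small perturbation makes the stable correlation integral small at a prescribed radius. The argument uses only the contraction of area, and needs no control over the directions of contraction.

**Proposition 3.1.** *Let $0<s_1<2/(K-1/2)$ and let $N$ be large. For every $f\in\mathcal U$, every neighborhood of $f$ and every sufficiently small $\varepsilon$, there is a $g$ in this neighborhood with $S_g(\varepsilon)<\varepsilon^{s_1}$.*

### 3.1. The perturbation.

Put $d_i=\frac12N^{1-2K}$ if $|i-b|\le1$, and $d_i=\frac12N^{1-K}$ otherwise. By (2.2) and (H2), $|\det DG_\omega|\ge d_{\omega_0}$ throughout $\mathcal U$. Fix $\theta$ with $s_1/2<\theta<2/(2K-1)$. For large $N$,
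$$\sum_iN^{-2}d_i^{-\theta}\le6N^{\theta(2K-1)-2}+2N^{\theta(K-1)-1}\le1.\tag{3.1}$$
We write $\Pi_m(\omega)=d_{\omega_{-1}}\cdots d_{\omega_{-m}}$, with $\Pi_0=1$ and $\Pi_\infty=0$.

Given a small $\varepsilon$, put
$$L=\lceil\log(1/\varepsilon)\rceil,\quad \ell=\lceil\sqrt L\rceil,\quad\delta=(4N)^{-\ell},\quad\tau=\delta^{r+1},\quad\rho=10(L+2)\delta.$$
Then $\tau^{-1}=e^{o(L)}$, $\varepsilon\le\delta/10$ and $\rho\le(2N)^{-\ell-2}$.

For each cube $q$ of the $\delta$-grid which meets $\mathbf T\times[-1/2,1/2]^2$, take a smooth function $0\le\chi_q\le1$ with $\|\chi_q\|_{C^r}\le C\delta^{-r}$. We require that it equals $1$ on the $\delta$-neighborhood of $q$ and vanishes outside the $2\delta$-neighborhood. Let the $\xi_q$ be independent and uniform on $Q$, and define
$$g_\xi=\Psi_\xi\circ f,\qquad\Psi_\xi(z)=z+\tau\sum_q\chi_q(z)(0,\xi_q).$$
As $\|\Psi_\xi-\mathrm{id}\|_{C^r}\le C\delta$, all $g_\xi$ lie in $\mathcal U$ and in the given neighborhood of $f$ when $\varepsilon$ is small.

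Suppose that two maps in $\mathcal U$ differ on $V$ only in the $y$-component, and by at most $a$. Compare their orbits with the same code, and let $\bar X,\bar Y$ be the suprema of $X_n,Y_n$ over $\mathbf Z$. By (2.3) we have $\bar X\le\eta\bar Y$ and $\bar Y\le3\bar X+\bar Y/N+a\le\bar Y/5+a$. Hence
$$\bar X\le\bar Y\le\tfrac54a,\qquad3\bar X+\bar Y/N\le\tfrac14a.\tag{3.2}$$
In particular, $|H_{g_\xi}-H_f|\le C\tau$, which is negligible compared with $\delta$.

For a pair $(\omega,\omega')$ as in Definition 2.2, put $z_n=f^nH_f(\omega)$, $z_n'=f^nH_f(\omega')$ and $O'=\{z'_n:|n|\le L\}$. Let $m(\omega,\omega')$ be the least $m\in\{0,\dots,L\}$ with $\operatorname{dist}(z_{-m},O')>\rho$, and let it be $\infty$ if there is none.

**Lemma 3.2.** *If $m=m(\omega,\omega')$ is finite, then*
$$P_\xi\big(|H_{g_\xi}(\omega)-H_{g_\xi}(\omega')|\le\varepsilon\big)\le C\tau^{-2}\varepsilon^2/\Pi_m(\omega).$$

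*Proof.* We may assume $|z_0-z_0'|\le\delta$, since otherwise the probability is zero. The two points lie on one stable leaf, so $|z_n-z'_n|\le\delta$ for all $n\ge0$.

One of the intervals $(10i\delta,10(i+1)\delta]$, $1\le i\le L+1$, contains none of the numbers $\operatorname{dist}(z_{-n},O')$, $0\le n<m$. Let $k\le m$ be the least index $n\ge0$ for which this distance exceeds $10(i+1)\delta$. Then $z_{-k}$ is more than $10\delta$ away from $O'$ and from all $z_n$ with $-k<n\le L$.

Let $q$ be a cube containing $z_{-k}$. We fix all variables except $\xi_q$, which we now call $\xi$, and we write $z_n(\xi)$, $z_n'(\xi)$ for the orbits of $g_\xi$ with codes $\omega,\omega'$. By the choice of $k$, both $(z'_n(\xi))_{|n|\le L}$ and $(z_n(\xi))_{-k\le n\le L}$ are orbit segments of $g_0$. Lemma 2.1(i) gives
$$|z_0'(\xi)-z_0'(0)|\le3(N/2)^{-L}\le\varepsilon.$$

Let $y(\xi)$ be the $y$-coordinate of $z_{-k}(\xi)$. Let $\tilde z$ be the point with this $y$-coordinate on the leaf $W_{\sigma^{-k}\omega}$ of $g_0$. Lemma 2.1(i), now with $Y_{-k}=0$, gives $|g_0^k(\tilde z)-z_0(\xi)|\le\varepsilon$. So on the event in question, $g_0^k(\tilde z)$ is within $3\varepsilon$ of $z_0'(0)$.

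In the coordinate $y$, the restriction of $g_0^k$ to that leaf is injective, and its Jacobian is at least $\Pi_k\ge\Pi_m$. Therefore $y(\xi)$ must lie in a set which does not depend on $\xi$ and has area at most $9\pi\varepsilon^2/\Pi_m$.

Finally, $\chi_q=1$ at $f(z_{-k-1}(\xi))$ for every $\xi$. By (2.3), and (3.2) with $a=\tau|\xi-\xi'|$, we get
$$|y(\xi)-y(\xi')|\ge a-(3\bar X+\bar Y/N)\ge\tfrac34\tau|\xi-\xi'|.$$
The inverse of $\xi\mapsto y(\xi)$ thus multiplies area by at most $C\tau^{-2}$. □

### 3.2. Counting recurrent pairs.

We may apply Lemma 3.2 to either of the two orbits. Accordingly, put
$$\Pi=\max\big(\Pi_{m(\omega,\omega')}(\omega),\ \Pi_{m(\omega',\omega)}(\omega')\big).$$

**Lemma 3.3.** *Uniformly in $\varepsilon^2\le\Delta<1$, we have $P(\Pi\le\Delta)\le e^{o(L)}\Delta^\theta$.*

*Proof.* Let $\nu(\omega)$ be the least $n$ with $\Pi_n(\omega)\le\Delta$, so that $1\le\nu\le L$. Put $p_n=P(\nu=n)$. Markov's inequality and (3.1) give $N^{-n}p_n\le\Delta^\theta$.

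Consider the event $E_{n,n'}=\{\Pi\le\Delta,\ \nu(\omega)=n,\ \nu(\omega')=n'\}$. On it, $z_{-i}$ lies within $\rho$ of $O'$ for $0\le i<n$. By Lemma 2.1(iii), $t(\sigma^{-i}\omega)$ is then within $N^{-\ell}$ of one of $2L+1$ points determined by $\omega'$. This leaves at most $4(2L+1)$ possibilities for the word $\omega_{-i}\dots\omega_{-i+\ell-1}$. Using $i=\ell,2\ell,\dots$, we see that for given $\omega'$ there are at most
$$\mathcal N=(8L+4)^{L/\ell}N^\ell=e^{o(L)}$$
possibilities for $\omega_{-n}\dots\omega_{-1}$.

These digits are independent of $\omega'$, so $P(E_{n,n'})\le\mathcal NN^{-n}p_{n'}$. By symmetry, also $P(E_{n,n'})\le\mathcal NN^{-n'}p_n$. The geometric mean of the two bounds is at most $\mathcal N\Delta^\theta$, and there are $L^2$ pairs $(n,n')$. □

*Proof of Proposition 3.1.* We use Fubini's theorem and split the range $\Pi>\varepsilon^2$ dyadically. As $\theta<1$, the two lemmas yield
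$$E_\xi S_{g_\xi}(\varepsilon)\le E\min\big(1,C\tau^{-2}\varepsilon^2/\Pi\big)\le e^{o(L)}\sum_{i\ge0}2^{-i}(2^i\varepsilon^2)^\theta=\varepsilon^{2\theta-o(1)}.$$
Since $2\theta>s_1$, some $g_\xi$ has the required property. □

## 4. CONCENTRATION ALONG STRONG STABLE CURVES

This section is devoted to the opposite estimate.

**Proposition 4.1.** *For a dense set of $g\in\mathcal U$,*
$$\overline s(g)\le\frac{2\log(5N)}{\log(N^K/4)}.$$

Let $p=H_f(\dots bbb\dots)$, which is a fixed point of $f$. Its eigenvalues $\gamma_0,\gamma_1,\gamma_2$ are within a factor $2$ of $N$, $N^{-K}$ and $N^{1-K}$, respectively. For a dense set of $f\in\mathcal U$, the map $f$ is $C^\infty$ and there is no relation $\gamma_i=\gamma_0^{m_0}\gamma_1^{m_1}\gamma_2^{m_2}$ with non-negative integers of sum at least $2$. By Sternberg's theorem [17], there are then $C^\infty$ coordinates $(\zeta_0,\zeta_1,\zeta_2)$ near $p$ in which $f$ multiplies $\zeta_i$ by $\gamma_i$.

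We fix such an $f$ for the whole section. Constants $C$ may depend on it.

### 4.1. The action on jets.

The $r$-jet of a graph $v=\varphi(u)$ at one of its points is $c=(\varphi',\dots,\varphi^{(r)})\in\mathbf R^r$, and we call $c_1$ its slope. We use the maximum norm on jets.

Suppose that $\omega_0$ is marked. Consider a graph in $W_\omega$ through $H_f(\omega)$ whose jet $c$ has $|c_1|\le4$. Its image under $G_\omega=(G^1,G^2)$ is locally a graph, and we denote its jet by $T_\omega c$. The coordinate $(T_\omega c)_i$ depends only on $c_1,\dots,c_i$. For $i\ge2$, the chain rule gives
$$(T_\omega c)_i=A_i\,(c_i-B_i),\qquad A_i=\frac{\det DG_\omega}{(\partial_uG^1+c_1\partial_vG^1)^{i+1}},\tag{4.1}$$
where $B_i$ is a smooth function of $c_1,\dots,c_{i-1}$ and of the derivatives of $G_\omega$ up to order $i$.

For the model map, the $i$th coordinate is $\beta\alpha^{-i}(c_i-P^{(i)}(u))$ for every $i\ge1$. Hence (H2) gives the following, when $N$ is large and $\eta$ is small.

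**(T1)** If $\omega_0$ has level greater than $j$, then $T_\omega$ acts on the first $j$ coordinates as a $\frac12$-contraction of $[-1,1]^j$ into $[-\frac12,\frac12]^j$.

**(T2)** If $\omega_0$ has level less than $i$, then $A_i\ge2$. For every marked digit, $A_i$ is bounded below by a positive constant.

**(T3)** If $\omega_0=(j,\kappa,s)$ with $j\ge2$, and $|c_1|,\dots,|c_{j-1}|\le1$, then $|A_j/\kappa-1|\le0.01$ and $|B_j-s|\le0.01$. For the digits $(1,\kappa,s)$ and $b$, the action on slopes is within $0.01$ of $\kappa(c_1-s)$ and $Nc_1$, respectively, in $C^1[-4,4]$.

The map $T_\omega$ also depends on future digits. The next lemma bounds this dependence.

**Lemma 4.2.** *Let $m\ge1$, let $\omega_n=\omega'_n$ for all $n<m$, and let $\omega_0$ be marked. On bounded sets of jets, the values of $T$, $A_i$ and $B_i$ at $\omega$ and $\omega'$ differ by at most $C4^{-m}$. The two actions on slopes differ by at most $4^{-m}/100$.*

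*Proof.* By Lemma 2.1(ii), the two base points, and the two maps $G$, differ by at most $3(N/2)^{-m}$. The interpolation inequality
$$\|G\|_{C^r}\le C\|G\|_{C^0}^{1/(r+1)}\|G\|_{C^{r+1}}^{r/(r+1)},$$
applied to $G_\omega-G_{\omega'}$, proves the first claim when $N\ge2\cdot4^{r+1}$.

For slopes, we interpolate between $C^0$ and $C^2$, where the bounds are uniform on $\mathcal U$. Moreover, $F_{t(\omega)}$ and $F_{t(\omega')}$ differ only by a translation. Hence
$$\|DG_\omega-DG_{\omega'}\|\le\min\big(2\eta,\ C'(N/2)^{-m/2}\big)\le\sqrt{2\eta C'}\;4^{-m},$$
with $C'$ independent of $f$ and $\eta$. For small $\eta$, this changes the action on slopes by at most $4^{-m}/200$. By comparison with the model, that action is $1$-Lipschitz in the base point. The change of base point therefore contributes at most $3(N/2)^{-m}\le4^{-m}/200$. □

### 4.2. A curve through the thin Cantor set.

We say that $\omega$ has a *thin past* if $\omega_n$ is thin for all $n<0$. Let $\Gamma_\omega\subset Q$ be the set of $y$-coordinates of the points $H_f(\omega')$, where $\omega'$ has a thin past and agrees with $\omega$ at all times $n\ge0$. It is a Cantor set.

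**Lemma 4.3.** *The set $\Gamma_\omega$ lies on the graph of a $C^r$ function $\varphi_\omega$. For $\omega$ with a thin past, the jet $J(\omega)$ of this graph at $H_f(\omega)$ satisfies $|J(\omega)|\le1/2$ and depends continuously on $\omega$.*

*Proof.* Fix a smooth cutoff $0\le\chi\le1$ which equals $1$ on $[-0.7,0.7]$ and is supported in $(-0.9,0.9)$. Let $\mathcal C$ be the class of $C^{r+1}$ functions $\varphi:[-1,1]\to[-1,1]$ with
$$|\varphi^{(i)}|\le M_0\lambda^{-r}\quad(1\le i\le r),\qquad|\varphi^{(r+1)}|\le M_1.$$
Here $M_0$ will depend only on $\chi$ and $r$, whereas $M_1$ will depend on $f$.

There is one map $G$ into $W_\omega$ for each thin digit at time $-1$. It is $\eta$-close to $(u,v)\mapsto(a+\lambda u,\ a'+\lambda^{2r+1}v)$. The numbers $a$ belonging to different thin digits are at least $1/N$ apart, since the derivative of $\frac14\cos2\pi x$ is below $-1$ on $[1/8,3/8]$.

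For $\varphi\in\mathcal C$, the image of its graph is the graph of a function $\hat\varphi$ whose domain contains $[a-0.9\lambda,a+0.9\lambda]$. Points with $|u|\le1/2$ are sent to points with $|u-a|\le0.6\lambda$. Moreover,
$$|\hat\varphi^{(i)}|\le\tfrac12\quad(0\le i\le r),\qquad|\hat\varphi^{(r+1)}|\le\tfrac12M_1+C.$$
For $1\le i\le r$, the first bound holds because $\lambda^{2r+1-i}M_0\lambda^{-r}\le M_0\lambda$. The second follows from formula (4.1) at order $r+1$, and its constant $C$ does not depend on $M_1$.

Now take one member of $\mathcal C$ for each thin digit, and add up the functions $\chi((u-a)/\lambda)\hat\varphi(u)$. Their supports are disjoint. By Leibniz' rule, the sum belongs to $\mathcal C$ if first $M_0$ and then $M_1$ are chosen large enough.

Start from $\varphi=0$ at time $-n$ and repeat this operation $n$ times. The resulting graph contains the images of $(0,0)$ along all thin words of length $n$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^r$ to a function $\varphi_\omega$ whose graph contains $\Gamma_\omega$.

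Two $C^r$ functions which agree on a set accumulating at a point have the same $r$-jet there. Therefore $J(\omega)$ is also the jet of the image of the graph of $\varphi_{\sigma^{-1}\omega}$. This shows that $|J|\le1/2$ and $J(\omega)=T_{\sigma^{-1}\omega}J(\sigma^{-1}\omega)$. By (T1), $J$ is the uniform limit of the continuous functions $T_{\sigma^{-1}\omega}\cdots T_{\sigma^{-n}\omega}0$. □

### 4.3. The steering lemma.

We now look for a future along which this curve is almost a strong stable curve, to order $r$. Fix a thin past. We consider only sequences $\omega$ with this past, with the gate at time $0$, and with marked digits other than the gate at all positive times.

A *bounded orbit* along $\omega$ is a bounded sequence of jets $c(m)$, with slopes in $[-4,4]$, such that $c(m+1)=T_{\sigma^m\omega}c(m)$.

**Lemma 4.4.** *For every $\vartheta>0$ there are such a sequence $\omega$, with $\omega_m=b$ for all large $m$, and a bounded orbit $(c(m))_{m\ge0}$ along it, such that $|c(0)-J(\omega)|<\vartheta$.*

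*Proof.* We shall use the following fact repeatedly.

**(E)** If $A^{(m)}\ge5/4$ and $|B^{(m)}|\le B$ for $m\ge m_0$, then the recursion $w_{m+1}=A^{(m)}(w_m-B^{(m)})$ has exactly one bounded solution for $m\ge m_0$. It is $w_m=\sum_{k\ge m}B^{(k)}/(A^{(m)}\cdots A^{(k-1)})$, and it is bounded by $5B$.

Put $e_1=b$ and $e_j=(j,\frac32,1)$ for $2\le j\le r$, and let $e_{r+1}$ be a thin digit. Let $\mathcal B_j$ be the set of pairs $(\omega,c)$ such that

- all digits of $\omega$ have level at least $j$, and $\omega_m=e_j$ for large $m$;
- $|c|<1$, and $c$ starts a bounded orbit along $\omega$.

By (T1), $\mathcal B_{r+1}$ contains a pair of the form $(\omega,J(\omega))$. Since $J$ is continuous, it suffices to prove that $\mathcal B_{j+1}$ lies in the closure of $\mathcal B_j$, for $1\le j\le r$.

Let $(\omega,c)\in\mathcal B_{j+1}$ have orbit $c(m)$, and suppose that $\omega_m=e_{j+1}$ for $m\ge m_0$. For each $n>m_0$ we shall construct the following objects.

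**(a)** A sequence $\omega^n$ which agrees with $\omega$ before time $n$, has digits of level $j$ from then on, and is eventually equal to $e_j$.

**(b)** An orbit of $j$-jets along $\omega^n$ for the times $m\ge m_0$, bounded independently of $n$ and with slopes in $[-4,4]$. Its value at time $m_0$ tends to $(c_1(m_0),\dots,c_j(m_0))$ as $n\to\infty$.

This suffices. Indeed, for $i>j$ we have $A_i\ge5/4$ at all times $m\ge m_0$, along both $\omega^n$ and $\omega$. Applying (E) for $i=j+1,\dots,r$ in turn, we complete the orbit in (b) to an orbit of $r$-jets, still bounded independently of $n$. Any limit point of these orbits is a bounded orbit along $\omega$ with the same first $j$ coordinates as $c(m)$. By the uniqueness in (E), it equals $c(m)$. Pulling back through the $m_0$ inverse maps, we obtain pairs in $\mathcal B_j$ which converge to $(\omega,c)$.

We choose the digits of $\omega^n$ one at a time. By a *continuation* we mean a sequence which has the digits chosen so far, followed by arbitrary digits of level $j$. Along each continuation we let $(c_1,\dots,c_j)$ evolve from time $0$, and we write $w_m$ for the $j$th coordinate. By (T1), the lower coordinates stay in $[-1,1]$ forever, and $|w_m|\le1/2$ for $1\le m\le n$.

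*The case $j\ge2$.* By (4.1), the $j$th coordinate obeys a recursion
$$w_{m+1}=A^{(m)}(w_m-B^{(m)}),\tag{4.2}$$
whose coefficients depend on the continuation, but not on $w$.

We begin with three digits $(j,\frac32,-1)$. By (T3), $5\le w_{n+3}\le10$ for every continuation. At each time $k\ge n+3$ we then choose $(j,\frac12,1)$ if $w_k\ge10$ for all continuations, and $(j,\frac32,1)$ otherwise. By (T3), this rule keeps $w_k\ge4$ for all continuations.

We claim that it also keeps $w_k$ bounded above. Compare two continuations of the digits before time $k$. By (T1) and Lemma 4.2, their lower coordinates at time $m<k$ differ by at most $C4^{m-k}$, and hence so do $A^{(m)}$ and $B^{(m)}$. In the same way, the two values of $w_{n+3}$ differ by at most $C4^{n-k}$.

On the range $w\ge4$, the function $\log(w-B^{(m)})$ is $2$-Lipschitz in $\log w$. Thus the absolute difference $\delta_m$ of the two values of $\log w_m$ satisfies
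$$\delta_{m+1}\le2\delta_m+C4^{m-k}\qquad(n+3\le m<k).$$
It follows that $\delta_k\le C_1$, with $C_1$ independent of $n$ and $k$. Whenever we choose $(j,\frac32,1)$, all continuations therefore have $w_k\le10e^{C_1}$. The other digit decreases $w$. So
$$4\le w_k\le w_*:=16e^{C_1}\qquad(k\ge n+3).$$

The point of this rule is that holding $w$ in this range against the drift $B^{(m)}\ge0.99$ forces expansion. Indeed, (4.2) gives $A^{(m)}\ge\omega_*w_{m+1}/w_m$, where $\omega_*=1+1/(2w_*)>1$. Hence
$$A^{(m)}\cdots A^{(k-1)}\ge\frac4{w_*}\,\omega_*^{\,k-m}\qquad(n+3\le m\le k).\tag{4.3}$$

Stop at a late time $k$, and define $\omega^n$ by continuing with $e_j$ forever. By (E), the recursion (4.2) along $\omega^n$ has a solution $\tilde w$ with $|\tilde w_m|\le6$ for $m\ge k$. Extend it backwards to time $m_0$. By (4.3),
$$|\tilde w_m-w_m|\le\tfrac14w_*(w_*+6)\,\omega_*^{\,m-k}\qquad(n+3\le m\le k).$$
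Since the $A^{(m)}$ are bounded below, we can take $k$ so large that also $|\tilde w_m-w_m|\le1/n$ for $m_0\le m\le n+3$. The lower coordinates, together with $\tilde w$, now satisfy (b).

*The case $j=1$.* At each time $k\ge n$ we choose $(1,\frac32,1)$ if $w_k\ge0$ for some continuation, and $(1,\frac32,-1)$ otherwise. We show by induction that $|w_k|\le5/2$ for all continuations.

All slope maps used before time $k$ are $2$-Lipschitz on the relevant intervals. By Lemma 4.2, the values of $w_k$ for two continuations differ by at most
$$\sum_{m<k}2^{k-m-1}4^{m-k}/100\le0.01.$$
In the first case of the rule we thus have $-0.01\le w_k\le5/2$ for all continuations, and in the second $-5/2\le w_k<0$. In both cases (T3) gives $|w_{k+1}|\le5/2$.

Stop at a late time $k$, and continue with $b$ forever. From time $n$ on, the inverse slope maps are $0.7$-contractions of $[-4,4]$ into itself. So there is a unique orbit of slopes $\tilde w_m\in[-4,4]$, $m\ge n$, and it satisfies $|\tilde w_n-w_n|\le8(0.7)^{k-n}$. For large $k$ it extends backwards to time $m_0$, staying within $1/n$ of $w_m$. This gives (b). □

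### 4.4. Proof of Proposition 4.1.

Take $\omega$ and $c(m)$ from Lemma 4.4, with $\vartheta$ small. Let $z_*=H_f(\omega)$ have $u$-coordinate $u_*$. Its forward orbit converges to $p$.

The *strong stable curves* $\{\zeta_0=0,\ \zeta_2=\text{const}\}$ lie in the stable leaf of $p$, and $f$ maps them into each other. They form a smooth family, and near $p$ their slopes are close to $0$. So their jets along the orbit of $z_*$ form a bounded orbit, for large times. Along a tail of digits $b$ there is only one bounded orbit, by (T3) for the slope and by (E) for the other coordinates. These jets are therefore the $c(m)$. Pulling back, we obtain a germ $v=\psi(u)$ in $W_\omega$ through $z_*$, with jet $c(0)$, which an iterate of $f$ maps into a strong stable curve.

The function $\psi-\varphi_\omega$ vanishes at $u_*$, and its first $r$ derivatives there are at most $\vartheta$ in absolute value. Hence it agrees near $u_*$ with a function $\Theta$ on $[-1,1]$ such that $\|\Theta\|_{C^r}\le C\vartheta$. To construct $\Theta$, keep the Taylor polynomial of degree $r$, and cut off the remainder at a sufficiently small scale.

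Let $\chi$ be a fixed smooth cutoff which equals $1$ on the $\eta$-neighborhood of the gate interval times $[-1/2,1/2]^2$. We take it to be supported over the gate interval and its two neighbors, and within $|u|,|v|\le2/3$. Define $g=f\circ\Psi$, where
$$\Psi(x,u,v)=(x,u,v)+\chi(x,u,v)\big(h_\omega(u,v+\Theta(u))-h_\omega(u,v),\ 0,\ \Theta(u)\big).$$
By (H2), $\|\Psi-\mathrm{id}\|_{C^r}\le C\vartheta$, with $C$ independent of $\omega$. So $g$ is as close to $f$ as we wish. Near $z_*$, the map $\Psi$ carries the graph of $\varphi_\omega$ in $W_\omega$ to that of $\psi$. Over all marked digits other than the gate we have $g=f$.

Choose a small ball around $p$ inside the linearizing chart. Chords of stable leaves satisfy $|x-x'|\le\eta|y-y'|$, so they are uniformly transverse to the unstable direction at $p$. If the ball is small enough, any two of its points which lie on one stable leaf of $g$ therefore satisfy
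$$|z-z'|\le C\big(|\zeta_1(z)-\zeta_1(z')|+|\zeta_2(z)-\zeta_2(z')|\big).\tag{4.4}$$
Choose $n_2$ so that $H_g$ maps into this ball every sequence whose digits at the times $|i|\le n_2$ equal $b$. Choose $n_1$ so that $\omega_i=b$ for $i\ge n_1-n_2$.

Let $\tilde\omega$ have a thin past and agree with $\omega$ at all times $i\ge-n_0$, where $n_0$ is large. Then $H_f(\tilde\omega)$ lies on the graph of $\varphi_\omega$, close to $z_*$. Its backward $f$-orbit is also a backward $g$-orbit. Its forward $g$-orbit is, from time $1$ on, the $f$-orbit of the point $\Psi(H_f(\tilde\omega))\in W_\omega$. Hence $H_g(\tilde\omega)=H_f(\tilde\omega)$, and all the points $g^{n_1}H_g(\tilde\omega)$ have the same coordinate $\zeta_2$, say $\zeta_*$.

For $n\ge1$, let $\Omega_n$ be the set of sequences which are thin at the times $-n_0-n\le i<-n_0$ and agree with $\omega$ at the times $-n_0\le i\le n_1+n+n_2$. For $\hat\omega\in\Omega_n$, comparison with a suitable $\tilde\omega$ by means of Lemma 2.1(ii) gives
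$$|\zeta_2(g^{n_1}H_g(\hat\omega))-\zeta_*|\le C(N/2)^{-n}.$$
The next $n$ iterates remain in the ball. At time $n_1+n$ we therefore have
$$|\zeta_1|\le C(2N^{-K})^n,\qquad|\zeta_2-\gamma_2^n\zeta_*|\le C(N/2)^{-n}(2N^{1-K})^n=C(4N^{-K})^n.$$
By (4.4), two such points on a common stable leaf are within $C(4N^{-K})^n$ of each other.

The two sequences of Definition 2.2 both belong to $\sigma^{n_1+n}\Omega_n$ with probability at least $C^{-1}(5N)^{-2n}$. Consequently
$$S_g\big(C(4N^{-K})^n\big)\ge C^{-1}(5N)^{-2n}\qquad\text{for all }n,$$
with constants independent of $n$. As $S_g$ is monotone, the proposition follows. □

## 5. THE GENERICITY THEOREM

We can now combine the two kinds of perturbation.

*Proof of Theorem 1.* Choose $s_0$ and $s_1$ with
$$2/K<s_0<D_0-1<D_1-1<s_1<2/(K-1/2).$$
Take $N$ so large that Proposition 3.1 applies, that the bound in Proposition 4.1 is less than $s_0$, and that the error in Lemma 2.3 is less than both $D_0-1-s_0$ and $s_1-(D_1-1)$. Part (ii) follows at once.

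For (i), define
$$\mathcal O_n=\{f\in\mathcal U:\ P(|H_f(\omega)-H_f(\omega')|<\varepsilon)>\varepsilon^{s_0}\text{ for some }\varepsilon<1/n\},$$
$$\mathcal O_n'=\{f\in\mathcal U:\ S_f(\varepsilon)<\varepsilon^{s_1}\text{ for some }\varepsilon<1/n\}.$$
By (H1), the law of $|H_f(\omega)-H_f(\omega')|$ is weakly continuous in $f$. Hence both sets are open. They are dense by Propositions 4.1 and 3.1, respectively.

The intersection of all these sets is residual in the Baire space $\mathcal U$. On it we have $\underline s(f)\le s_0$ and $\overline s(f)\ge s_1$, and Lemma 2.3 completes the proof. □

## 6. APPLICATIONS TO DIMENSION ESTIMATION

In this section we describe what an observer of these systems would compute. Let $f$ belong to the residual set of Theorem 1, and let $\mathrm{Rec}:M\to\mathbf R^q$ be any $C^1$ embedding. By Takens' theorem [18], the delay map with $q\ge7$ is an embedding for a generic pair consisting of a diffeomorphism and a read-out function.

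Let $z$ have distribution $\mu_f$, and put $X_i=\mathrm{Rec}(f^iz)$. We write $C(\varepsilon)$ for the correlation integral of the law of $X_0$. Its sample version is the $U$-statistic
$$C_n(\varepsilon)=\binom n2^{-1}\sum_{1\le i<j\le n}1_{\{\|X_i-X_j\|\le\varepsilon\}}.$$
If $R$ is the distance between two independent copies of $X_0$, the population value of the Takens estimator with cutoff $\varepsilon$ is
$$\alpha_T(\varepsilon)=1\big/E\big(\log(\varepsilon/R)\mid R\le\varepsilon\big).$$
Theiler [20] observed that lacunarity can make $\alpha_T$ oscillate even when the dimension exists. Oscillations of that kind disappear on averaging over scales. Those found here do not.

**Theorem 2.** *Let $f$ and $\mathrm{Rec}$ be as above.*

*(i) Suppose that $\varepsilon_n\to0$, $\varepsilon_n\ge n^{-1/200}$ and $\log\varepsilon_{n+1}/\log\varepsilon_n\to1$. Then, almost surely, every point of $[D_0,D_1]$ is a limit point of $\log C_n(\varepsilon_n)/\log\varepsilon_n$.*

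*(ii) Every point of $[D_0,D_1]$ is a limit point, as $\varepsilon\to0$, of*
$$\frac1{\log(1/\varepsilon)}\int_\varepsilon^1\alpha_T(t)\,\frac{dt}t.$$

*Proof.* Since $\mathrm{Rec}$ is bi-Lipschitz, it preserves the lower and upper correlation dimensions. Moreover, $C(\varepsilon)$ is comparable to the sum of the squared $\mu_f$-masses of the boxes of an $\varepsilon$-grid in $V$. Hence, for some $c>0$ and all $\varepsilon\le1$,
$$C(\varepsilon)\ge c\,C(2\varepsilon),\qquad C(\varepsilon)\ge c\,\varepsilon^3.\tag{6.1}$$
It follows that the sequence $\log C(\varepsilon_n)/\log\varepsilon_n$ has lower limit $\underline D(\mu_f)$, upper limit $\overline D(\mu_f)$, and increments tending to zero. So its limit points include $[D_0,D_1]$.

(i) Let $w_n$ be the Kantorovich distance between $\mu_f$ and the empirical measure of the first $n$ points of the orbit. Lipschitz observables have exponentially decaying correlations [7]. The standard deviation of their empirical mean is therefore $O(n^{-1/2})$ times their Lipschitz norm.

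Apply this to a partition of unity at scale $n^{-1/10}$, which consists of $O(n^{3/10})$ functions of norm $O(n^{1/10})$. We obtain $Ew_n=O(n^{-1/10})$. Markov's inequality and the Borel–Cantelli lemma give $w_n=O(n^{-1/20})$ almost surely along $n=k^{40}$. Between consecutive such times the empirical measure changes by $O(1/k)$, so $w_n=O(n^{-1/40})$ along all $n$.

Bounding the indicator kernel above and below by Lipschitz kernels, we find
$$C(\varepsilon_n/2)-e_n\le C_n(\varepsilon_n)\le C(2\varepsilon_n)+e_n,\qquad e_n=O(w_n/\varepsilon_n+1/n)=O(\varepsilon_n^4).$$
By (6.1), $C_n(\varepsilon_n)/C(\varepsilon_n)$ is eventually bounded away from $0$ and $\infty$. This proves (i).

(ii) Put $I(\varepsilon)=\int_0^\varepsilon C(t)\,dt/t$. Then $\alpha_T=C/I$, so the integral in (ii) equals $\log I(1)-\log I(\varepsilon)$. As $N$ is large, Lemma 2.3 gives $C(t)\le t^{1/2}$ for small $t$. Splitting the integral defining $I$ at $\varepsilon^8$, we get
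$$C(\varepsilon/e)\le I(\varepsilon)\le2\varepsilon^4+7\log(1/\varepsilon)\,C(\varepsilon).$$
By (6.1), $\log I(\varepsilon)=\log C(\varepsilon)+o(\log(1/\varepsilon))$, and the claim follows. □
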